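# The computational cost of borrowing strength between related networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint network inference ties the networks of $J$ individuals to a latent network through a Hamming distance prior. We ask how much more computation this requires than estimating each network separately. The answer depends on whether the $P$ variables have a common ordering. For time-course data, which supply one, joint inference costs only a constant factor more than separate inference. For static directed acyclic graphs, a single network can be handled in $2^{O(P)}$ operations, but we prove that the optimal cost of joint inference by sum-product or max-product algorithms is $\min\{P^{JP},M^P\}^{\Theta(1)}$, up to a factor $J$. Here $M$ is the number of parent sets per variable. The cost is therefore superexponential already for two individuals and in-degree three. This bound rests on no complexity hypothesis. For unrestricted in-degree, a reduction from satisfiability gives a conditional bound of the same order for arbitrary exact algorithms.

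## 1. Introduction

When networks are to be learned for several related individuals, it is attractive to let the data on each inform the estimates for the others. Oates, Korkola, Gray and Mukherjee (2014) do this with a hierarchical model, called joint network inference (JNI), in which every individual network is shrunk toward a latent one. The model accommodates any class of graphs. Their exact algorithm is for dynamic Bayesian networks (DBNs), where time orders the variables and acyclicity is automatic. Its cost is roughly the square of the cost of separate inference.

For a static directed acyclic graph (DAG) the ordering is unknown. With one individual, the $P!$ orderings need not be searched, because dynamic programming over subsets of variables gives exact answers in $2^{O(P)}$ operations [Koivisto and Sood (2004), Tian and He (2009)]. The JNI prior factorizes over variables, just as the likelihood does, so one might expect this method to combine with belief propagation over individuals. This suggests a question: *what does borrowing strength cost, compared with not borrowing it?*

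Our contributions are the following:

- *Common ordering.* For DBNs, the cost of exact joint inference falls from $O(J^2PM^2)$ to $O(cJPM)$, where $c$ bounds the in-degree. This is the cost of listing the scored parent sets.
- *Individual orderings.* For static DAGs, we determine the logarithm of the optimal cost up to a constant factor, within the class of algorithms that contains belief propagation and dynamic programming. Two individuals already require $P^{\Omega(P)}$ operations. The cost grows as $P^{\Theta(JP)}$ until it reaches that of enumerating latent networks. This is the main result.
- *Arbitrary algorithms.* With unrestricted in-degree, joint inference on $P$ variables can decide formulas with order $\min\{JP\log P,P^2\}$ clauses, at any fixed strength of coupling.

Related DAGs have been estimated by greedy search [Niculescu-Mizil and Caruana (2007)] and by Monte Carlo methods [Werhli and Husmeier (2008)]. A shared ordering is assumed by Oyen and Lane (2013) and, recently, by Chang and Taskin (2026). The closest work is Oates, Smith, Mukherjee and Cussens (2016), who dispense with this assumption and find the posterior mode by integer programming. Learning one network is NP-hard [Chickering (1996)], and its complexity has been studied in detail [e.g., Ordyniak and Szeider (2013)]. We know of no earlier lower bound for the joint problem beyond those inherited from one network, and these cannot exceed $2^{O(P)}$.

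Our proofs borrow several ideas. The DBN algorithm adapts the trimmed transforms of Björklund et al. (2010). The main lower bound starts from a classical decomposition of subtraction-free computations [Valiant (1980), Jerrum and Snir (1982)]. As in Yehudayoff (2019), it must use the sizes of the coefficients, and as in Srinivasan (2020), it uses expansion. Bonamy et al. (2018) used acyclicity to compare permutations. Our reduction places vertices between markers, as Kim and Gonçalves (2013) did, and encodes data by a write-once memory code of the kind introduced by Rivest and Shamir (1982).

Section 2 sets out the model and the class of algorithms. Section 3 treats DBNs, Section 4 treats static DAGs, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Joint network inference: Model and algorithms

### 2.1. Hierarchical model

A graph on $\mathcal P=\{1,\dots,P\}$ is specified by its parent sets $\pi_p\in\mathcal G_p$. Write $M=|\mathcal G_p|$. We consider two spaces $\mathcal G$ of graphs.

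- For *DBNs*, $\mathcal G_p$ consists of the subsets of $\mathcal P$ of size at most $c$, and $\mathcal G=\prod_p\mathcal G_p$.
- For *static DAGs*, $\mathcal G_p$ consists of the subsets of $\mathcal P\setminus\{p\}$ of size at most $c$, and $\mathcal G$ consists of the acyclic members of $\prod_p\mathcal G_p$.

The data enter through cached local scores $s_p^j(\pi)\ge0$, the marginal likelihood of parent set $\pi$ for variable $p$ in individual $j$. Let $\|\cdot\|$ denote structural Hamming distance, let $G^0$ be a prior network, and put $\rho=e^{-\lambda}$ with $0<\lambda<\infty$. A latent network $G\in\mathcal G$ and individual networks $G^1,\dots,G^J\in\mathcal G$ have posterior weight

$$
W=e^{-\eta\|G-G^0\|}\prod_{j=1}^J\Big[\rho^{\|G^j-G\|}\prod_{p\in\mathcal P}s_p^j(\pi_p^j)\Big]. \tag{1}
$$

Model averaging requires $Z=\sum W$, and maximum a posteriori (MAP) estimation concerns $Z^*=\max W$.

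In (1) the prior is normalized jointly, as in Oates et al. (2016). If each conditional prior $p(G^j\mid G)$ is normalized separately, $W$ is divided by $C(G)^J$, where $C(G)=\sum_{G'\in\mathcal G}\rho^{\|G'-G\|}$. Theorem 1, and the lower bound for $Z$ in Theorem 2, hold under both conventions.

### 2.2. Sum-product algorithms

A *sum-product algorithm* is a fixed sequence of binary additions and multiplications that is correct for all nonnegative scores. Each operand is a score, a nonnegative constant or an earlier result. The sequence and the constants may depend in any way on $P$, $J$, $c$ and the hyperparameters. A *max-product algorithm* uses maxima in place of additions.

These classes contain belief propagation, variable elimination, conditioning and subtraction-free dynamic programming, with normalization postponed to the end. An algorithm that finds the unnormalized posterior weights of the presence and absence of even one edge yields $Z$ after one more addition.

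## 3. Joint network inference: Common ordering

**Theorem 1.** *For DBNs, the posterior inclusion probabilities of all edges, in the latent network and in every individual network, can be computed in $O(cJPM)$ operations by a sum-product algorithm followed by normalization.*

*Proof.* See Appendix A. $\square$

The saving comes mainly from a sparse factorization of the matrix $(\rho^{|\pi\triangle\pi'|})$, which is applied once per message. For $P=17$, as in the cell line study of Oates et al. (2014), and $c=3$, we have $M=834$. One message then takes 5,492 multiplications instead of 695,556.

## 4. Joint network inference: Individual orderings

### 4.1. An unconditional bound

Separate estimation of static DAGs has a sum-product algorithm of cost $2^{O(P)}$ per individual. One builds the DAG in layers, requiring each vertex after the first layer to have all its parents in earlier layers and at least one in the preceding layer. It suffices to remember the vertices used so far and the last layer [see Talvitie, Vuoksenmaa and Koivisto (2019)].

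For joint estimation, the relevant quantity is

$$
\Lambda=\min\{P^{JP},\,M^P\}.
$$

**Theorem 2.** *There are absolute constants $\gamma>0$ and $P_0$ such that the following hold for static DAGs whenever $P\ge P_0$, $J\ge2$ and $3\le c\le P-1$.*

*(i) For all hyperparameters, $Z$ has a sum-product algorithm, and $Z^*$ a max-product algorithm, with $O(J\Lambda^3)$ operations.*

*(ii) Let $\eta=0$. If $\lambda\ge\log P$, every sum-product algorithm for $Z$ uses at least $\Lambda^\gamma$ operations. For every $\lambda>0$, so does every max-product algorithm for $Z^*$.*

*Proof.* See Appendix B. $\square$

Thus two individuals with $c=3$ require $P^{\Theta(P)}$ operations, although there are only $O(P^4)$ scores. With unrestricted in-degree and $P/\log P\le J\le P$, the cost is $2^{\Theta(P^2)}$. In contrast, the limiting cases $\lambda=0$ (no sharing) and $\lambda=\infty$ (one common network) both cost $J\,2^{O(P)}$.

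The condition $\lambda\ge\log P$ is natural for sparse networks. The elicitation formula of Oates et al. (2014) puts the expected distance from the latent network at $P^2/(1+e^\lambda)$, so the condition asks for at most about $P$ changed edges. Their cell line study has $\lambda=4>\log17$. The bound also applies to any sum-product method whose operation count does not depend on $\lambda$.

The idea of the proof is as follows. Dynamic programming succeeds for one DAG because it can divide the variables into an early and a late part, and no cycle can cross such a division. Two unrelated orderings have no good division in common. An algorithm could divide the variables differently for different individuals, but it must then remember the parent sets that they share.

### 4.2. Arbitrary algorithms

Theorem 2 does not cover integer programming or methods that use subtraction. For these we give a reduction.

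**Theorem 3.** *Consider static DAGs with $c=P-1$, $\eta=0$ and any fixed rational $\rho\in(0,1)$. There is an absolute constant $\kappa>0$ such that, for large $P$ and $2\le J\le P$, satisfiability of any 3-CNF formula with at most $\kappa\log\Lambda$ clauses can be decided in time $2^{O(P)}$, given either*

*(i) one call to a MAP solver, or*

*(ii) $P^{O(1)}$ calls to a solver for exact posterior inclusion probabilities.*

*Each call has $P$ variables, $J$ individuals and rational scores of $P^{O(1)}$ bits.*

*Proof.* See Appendix C. $\square$

The theorem transfers whatever hardness satisfiability has. For example, under the exponential time hypothesis, formulas with $N$ clauses cannot be decided in time $O(2^{\varepsilon N})$ for some $\varepsilon>0$ [Impagliazzo, Paturi and Zane (2001)]. Under that hypothesis there is $\gamma'>0$ such that neither task can be solved in time $O(P^{\gamma'JP})$ for any fixed $J\ge2$, or in time $O(2^{\gamma'P^2})$ for $J=P$.

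## 5. Discussion

A common ordering is more than a convenience for exact joint inference. With it, sharing information is essentially free. Without it, no sum-product or max-product algorithm improves on enumeration by more than a constant factor in the exponent, under the conditions of Theorem 2.

The bounds are asymptotic and the constants are poor, so they do not predict running times at $P=20$. They concern exact algorithms that accept arbitrary scores. An approximate method, or one that exploits a particular likelihood, might do better.

Three cases remain open: sum-product algorithms with $\lambda<\log P$, in-degree $c\le2$, and a version of Theorem 3 for bounded in-degree.

## Appendix A: Proof of Theorem 1

Fix $p$, and let $R_{\pi\pi'}=\rho^{|\pi\triangle\pi'|}$ for $\pi,\pi'\in\mathcal G_p$. Expanding $1=(\rho^2+(1-\rho^2))^{|\pi\cap\pi'|}$ gives

$$
R_{\pi\pi'}=\sum_{U\subseteq\pi\cap\pi'}\rho^{|\pi\setminus U|}(1-\rho^2)^{|U|}\rho^{|\pi'\setminus U|}.
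$$

Since $\mathcal G_p$ is closed under taking subsets, this says that $R=LDL^{\mathsf T}$ on $\mathcal G_p$. Here $L_{\pi U}=\rho^{|\pi\setminus U|}\mathbf 1_{U\subseteq\pi}$, and $D$ is diagonal with positive entries $(1-\rho^2)^{|U|}$.

To multiply a vector $x$ by $L$, take $i=1,\dots,P$ in turn and perform

$$
x(\pi)\leftarrow x(\pi)+\rho\,x(\pi\setminus\{i\})\qquad\text{for all }\pi\ni i.
$$

By induction, after stage $i$ the entry at $\pi$ contains exactly the terms of $(Lx)(\pi)$ with $\pi\setminus U\subseteq\{1,\dots,i\}$. There are $\sum_\pi|\pi|\le cM$ updates. The transposed updates, in reverse order, multiply by $L^{\mathsf T}$. Hence multiplication by $R$ costs $O(cM)$.

Let $w(\pi)=e^{-\eta|\pi\triangle\pi_p^0|}$, divided by $(R\mathbf 1)(\pi)^J$ under the second normalization convention. Put $m^j=Rs_p^j$. The weight (1) factorizes over $p$, so the posteriors of $\pi_p$ and $\pi_p^j$ are proportional to

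$$
w\prod_l m^l\qquad\text{and}\qquad s_p^j\cdot R\Big(w\prod_{l\ne j}m^l\Big),
$$

where products of vectors are entrywise. Prefix and suffix products give all the products over $l\neq j$ in $O(JM)$ operations. Adding each parent set's weight to the totals of its members costs $O(cM)$ per network. Summing over $p$ proves the theorem. $\square$

## Appendix B: Proof of Theorem 2

### B.1. The upper bound

The first lemma is in the spirit of the decompositions of Gessel (1995).

**Lemma 1.** *The space of static DAGs is a disjoint union of at most $P^P$ sets of the form $\prod_p\mathcal B_p$, with $\mathcal B_p\subseteq\mathcal G_p$.*

*Proof.* List the vertices of a DAG by repeatedly taking the smallest unlisted vertex whose parents have all been listed. Let $f(p)$ be the parent of $p$ listed last, if $p$ has one. Then $f$ is a rooted forest, and there are at most $P^P$ such forests. A vertex $p$ with parents becomes available exactly when $f(p)$ is listed. So the same procedure applied to $f$ produces the same list.

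The DAGs that yield a given $f$ are therefore those in which every root of $f$ has no parents, and every other $p$ has $f(p)$ as its last parent in the list produced by $f$. Indeed, under these conditions the two procedures have the same available vertices at every step. Each condition involves one parent set only. $\square$

*Proof of Theorem 2(i).* Choose one product set for each of the $J+1$ networks. The corresponding part of $Z$ factorizes over $p$, and then over $j$ given $\pi_p$. It costs $O(JPM^2)$ operations, for a total of $O(JPM^2P^{(J+1)P})$.

Alternatively, enumerate $G$ and apply Lemma 1 to each individual separately, at cost $O(JPM\,P^PM^P)$. Since $P\le M\le2^P$ and $J\ge2$, the smaller of these costs is $O(J\Lambda^3)$. Replacing sums by maxima gives $Z^*$. $\square$

### B.2. Two lemmas for the lower bound

Now let $\eta=0$. Raising all constants of a max-product algorithm to the power $a>0$ turns an algorithm for $\lambda$ into one for $a\lambda$. In both parts of (ii) we may therefore assume $\rho\le1/P$.

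Call a pair $(j,p)$ a *cell*. A *configuration* $\omega$ gives each cell a parent set, and so defines graphs $G^1,\dots,G^J$. Let $Z(\omega)$ be the coefficient of $\prod_{j,p}s_p^j(\pi_p^j)$ in the quantity being computed. It is zero if some $G^j$ has a cycle. Otherwise it is the sum, or the maximum, of $\rho^{\sum_j\|G^j-G\|}$ over $G\in\mathcal G$.

The next lemma is the classical decomposition, in the form we need.

**Lemma 2.** *Mark any set of at least three cells. If an algorithm uses $S$ operations, there are at most $S$ functions of the form $F(\omega)=g(\omega_T)h(\omega_{T^c})$, with $g,h\ge0$, such that*

$$
F(\omega)\le Z(\omega)\ \text{ for each }F,\qquad \sum_FF(\omega)\ge Z(\omega).
$$

*The set of cells $T$ may depend on $F$. It contains between one third and two thirds of the marked cells.*

*Proof.* Write $\oplus$ for addition or maximum, and regard each result as a formal polynomial over $(\oplus,\times)$. Scaling the scores of one cell shows that every monomial of the output has degree one in that cell. Setting the scores to the indicator of $\omega$ then shows that its coefficient is $Z(\omega)$.

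Remove results that are zero or unused. For any remaining result $g$, the output equals $gh\oplus Z'$, where $h\ne0$ and $Z'$ is the output obtained by replacing that result by zero. There is no cancellation. Hence all monomials of $g$ use the same set $T$ of cells, once each, and all monomials of $h$ use $T^c$.

Start at the output and repeatedly move to an operand with the most marked cells. Each move at most halves their number. So we reach the result of an operation that has more than one third and at most two thirds of them. Record $F=gh$ and repeat with $Z'$, which uses fewer operations, until the output is zero. The original output is the $\oplus$-sum of the recorded terms. $\square$

Let $V=V_1\cup\dots\cup V_{16}$, where the $V_a$ are disjoint and have size $n$. A *random layout* is a map $\sigma:V\to\{1,\dots,n\}$ whose restrictions to the $V_a$ are independent uniform bijections. The sets $\sigma^{-1}(i)$ are its *strands*. A set $U\subseteq V$ *cuts* a strand if it contains some but not all of it.

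Call a pair of layouts *expanding* if every $U$ with $|V|/4\le|U|\le3|V|/4$ cuts more than $n/16$ strands of at least one of the two.

**Lemma 3.** *Two independent random layouts are expanding with probability tending to one as $n\to\infty$.*

*Proof.* Suppose such a $U$ cuts at most $n/16$ strands of some layout. The numbers $u_a=|U\cap V_a|$ then differ by at most $n/16$, so they all lie in $[n/8,7n/8]$. By $\binom nu\ge(n/u)^u$ and symmetry, the number of sets with this profile is

$$
N_u=\prod_a\binom n{u_a}\ge\big(2^{3n/8}\big)^{16}=64^n.
$$

For a fixed layout, at most $3^n2^{16(n/16)}=6^n$ sets cut at most $n/16$ strands: declare each strand inside, outside or cut, and then specify the cut ones. By symmetry, a given set with profile $u$ has this property for a random layout with probability at most $6^n/N_u$. The probability that the pair is not expanding is thus at most

$$
\sum_uN_u(6^n/N_u)^2\le(n+1)^{16}(36/64)^n. \qquad\square
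$$

### B.3. Proof of Theorem 2(ii)

*A random configuration.* Let $m_0\ge12$ be a large absolute constant, take $P$ large, and set

$$
n=\lfloor P/32\rfloor,\quad m=\max\{m_0,\lfloor P/(4c)\rfloor\},\quad k=\min\{c-2,\lfloor P/(4m)\rfloor\}.
$$

Then $k\ge1$, $k\ge c/(8m_0)$ and $eP/c\le4e(m+1)\le m^2$. Consequently

$$
\log M\le c\log(eP/c)\le16m_0\,k\log m. \tag{2}
$$

Choose the following disjoint sets of vertices: $V$ as above, $n+1$ *left anchors*, $n+1$ *right anchors*, and $k$ *label sets* of size $m$. These fit, since $18n+2+km\le P$. Call $H=\lfloor J/2\rfloor$ individuals left and another $H$ right. Draw $\omega$ as follows, with all choices independent.

1. Each $v\in V$ picks one uniform vertex from each label set. These $k$ vertices are parents of $v$ in all $J$ individuals. We call these edges *label edges*.
2. Each left individual $j$ draws a random layout $\sigma^j$. Let $a_0,\dots,a_n$ be the left anchors, and let strand $i$ be $v_1,\dots,v_{16}$ with $v_b\in V_b$. For each $i$, include the edges
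$$
a_{i-1}\to a_i,\qquad a_{i-1}\to v_b\ \ (1\le b\le16),\qquad v_1\to v_2\to\dots\to v_{16}\to a_i.
$$
3. Each right individual does the same with the right anchors, but traverses its strands from $v_{16}$ to $v_1$.

There are no other edges. Each $G^j$ is acyclic and has in-degree at most $k+2\le c$.

Call the edges in steps 2 and 3 *structural*. The number of structural parents of each cell is deterministic; let $D_0$ be the total over all cells. No edge can be structural for both a left and a right individual. Taking the latent network to consist of the label edges gives

$$
Z(\omega)\ge\rho^{D_0}. \tag{3}
$$

Pair the left individuals with the right ones, and let $\mathcal E$ be the event that at least $H/2$ pairs are expanding. Lemma 3 and Markov's inequality give $\mathbb P(\mathcal E)\ge1/2$.

Apply Lemma 2, marking the cells $(j,v)$ with $v\in V$, and put $\phi_F=F(\omega)/Z(\omega)\in[0,1]$. Then

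$$
\tfrac12\le\sum_F\mathbb E[\phi_F\mathbf 1_{\mathcal E}]. \tag{4}
$$

We bound each term. Fix $F$ and its set $T$, and write $\phi=\phi_F$. The two *hybrids* of configurations $\omega,\omega'$ follow one of them on $T$ and the other on $T^c$. The product of the values of $F$ at the two hybrids equals $F(\omega)F(\omega')$. Call $v\in V$ *split* if it has cells in both $T$ and $T^c$.

*Case 1: at least $n/32$ vertices are split.* Draw $\omega,\omega'$ independently. Let $X$ count the pairs (split vertex, label set) at which their choices differ.

Consider a hybrid $\tilde\omega$, and let $n_e$ be the number of its graphs containing the edge $e$. Summing over all directed graphs in place of $\mathcal G$ gives

$$
Z(\tilde\omega)\le\prod_e\big(\rho^{n_e}+\rho^{J-n_e}\big)
=\rho^{\sum_e\min(n_e,J-n_e)}\prod_e\big(1+\rho^{|J-2n_e|}\big).
$$

Structural edges have $n_e\le J/2$, so they contribute exactly $D_0$ to the exponent. Each pair counted by $X$ gives two label edges with $0<n_e<J$, and so contributes at least 2.

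At most $2(k+2)\le6k$ edges into any vertex have $n_e=J/2$. The last product is therefore at most $2^{6kP}(1+\rho)^{P^2}\le2^{8kP}$. Using $F\le Z$ at both hybrids, together with (3), we obtain

$$
\phi(\omega)\phi(\omega')\le2^{16kP}\rho^{4X}.
$$

The label choices agree independently, each with probability $1/m$. Also $\rho^4\le1/m$ and $n\ge P/64$. Taking expectations,

$$
(\mathbb E\phi)^2\le2^{16kP}(2/m)^{kP/2048}\le m^{-kP/4096},
$$

provided $m_0$ is large enough. By (2), $\mathbb E\phi\le M^{-\gamma_1P}$ for an absolute $\gamma_1>0$.

*Case 2: fewer than $n/32$ vertices are split.* Let $U$ be the set of $v\in V$ whose cells all lie in $T$. The balance of $T$ gives $|V|/3-n/32\le|U|\le2|V|/3$, so $U$ is covered by the definition of expansion.

On $\mathcal E$, at least $H/2$ individuals $j$ therefore have at least $n/32$ strands that are cut by $U$ and contain no split vertex. The cells $(j,v)$ of such a strand meet both $T$ and $T^c$.

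For each such strand, with index $i$, walk backward along its path from $a_i$. Stop at the first vertex $v$ for which $(j,v)$ and $(j,a_i)$ lie on opposite sides of $T$, and call $(j,v)$ *exposed*. Every $\omega\in\mathcal E$ has at least $Hn/64$ exposed cells.

We may assume that $\phi$ is not identically zero. Let $\tau(j,v)$ be the largest value of $\sigma^j(v)$ among outcomes with $\phi>0$. We claim that, for $\omega\in\mathcal E$,

$$
\phi(\omega)>0\ \text{ and }\ (j,v)\text{ exposed in }\omega\quad\Longrightarrow\quad\sigma^j(v)=\tau(j,v). \tag{5}
$$

Suppose instead that $\omega$ places $v$ in strand $i$ of individual $j$, while some $\omega'$ with $\phi(\omega')>0$ places it in strand $i'>i$. Take the hybrid that follows $\omega'$ on the side containing $(j,v)$. Its graph for individual $j$ contains:

- the path from $v$ to $a_i$, because all vertices after $v$ on this path take their parents from $\omega$;
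- the anchor chain from $a_i$ to $a_{i'-1}$, which is common to both configurations;
- the edge $a_{i'-1}\to v$, from $\omega'$.

This is a cycle, so the hybrid has coefficient zero. But $F$ is positive there, contradicting $F\le Z$. This proves (5).

A uniform bijection between sets of size $n$ takes $\ell$ prescribed values with probability at most $(n-\ell)!/n!\le(e/n)^\ell$. There are at most $2^{32Hn}$ possibilities for the set of exposed cells, and $\tau$ is not random. Hence (5) gives

$$
\mathbb E[\phi\mathbf 1_{\mathcal E}]\le2^{32Hn}(e/n)^{Hn/64}\le P^{-\gamma_2JP}
$$

for an absolute $\gamma_2>0$ and large $P$, since $H\ge J/3$.

Substituting the two cases into (4) yields $S\ge\frac12\min\{M^{\gamma_1P},P^{\gamma_2JP}\}$, which proves (ii). $\square$

*The second normalization convention.* Under this convention, setting all of an individual's scores to one removes that individual from $Z$. We may thus assume $J\le\lceil\log M/\log P\rceil$, which leaves $\Lambda$ unchanged and keeps $J\ge2$. Since $1\le C(G)\le(1+\rho)^{P^2}\le e^P$, the bound on $(\mathbb E\phi)^2$ in Case 1 increases by at most $e^{2JP}=M^{o(P)}$. Case 2 is unaffected, so the lower bound persists.

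## Appendix C: Proof of Theorem 3

The ordering of each individual will serve as a memory holding order $P\log P$ bits. The latent network will carry messages between these memories.

*Storage.* Let $q=3^w$ be the largest power of 3 not exceeding $\sqrt P$. Put

$$
t=\lfloor q/4\rfloor,\quad n=\lfloor P/(8q)\rfloor,\quad K=\lfloor P/8\rfloor,\quad H=\lfloor J/2\rfloor.
$$

A *block* consists of $q$ vertices, called *items*, named by the residues modulo $q$. The *value* of a subset of a block is the sum of its names modulo $q$, read as $w$ ternary digits.

Any sequence of $t$ values is attained by a chain $S_1\subset\dots\subset S_t$ with $|S_r|=2r$. To see this, note that each residue is the sum of $(q-1)/2$ disjoint pairs of distinct items. Since $2(r-1)<(q-1)/2$, one of these pairs avoids $S_{r-1}$ and can be added to it.

Take $H$ left and $H$ right individuals. Give each side its own $n$ blocks and its own *markers* $\mu_0,\dots,\mu_t$. A storage location consists of an individual, a block of its side, an *epoch* $r\le t$ and a digit position. Each side has $Hntw=\Theta(JP\log P)$ locations.

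Let the formula have $N\le\kappa\log\Lambda$ clauses, each with three literals. For small $\kappa$, we can give each Boolean variable its own left location and each clause its own right location. A variable is true when its digit is 0. The digit of a clause selects one of its three literals.

An occurrence of a variable in a clause has *type* $(r,r')$ if the variable is stored in epoch $r$ and the clause in epoch $r'$. Divide the occurrences of each type into as few batches of size at most $K$ as possible, using one empty batch if there are none. Create a *checker* vertex for each batch. Its epoch is $r$ in left individuals and $r'$ in right individuals.

Finally, create a set $D$ of $K$ *code vertices*, and match the occurrences in each batch to distinct code vertices. For small $\kappa$ there are $Q\le t^2+3N/K\le P/16+P/2$ checkers. The total number of vertices is $2nq+2(t+1)+K+Q\le P$ for large $P$.

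*Local weights.* Put $z=2^{-(J+1)P^2-1}$. For a left or right individual $j$, define weights $f_p^j$ using the blocks and markers of its side.

1. The marker $\mu_r$, for $r\ge1$, has as parents $\mu_{r-1}$ and all checkers of epoch $r$, with weight 1.
2. An item chooses a *level* $\ell\in\{1,\dots,t+1\}$. It then has the single parent $\mu_{\ell-1}$, with weight $z^{t+1-\ell}$.
3. A checker of epoch $r$ has parents $A\cup B$, where $A$ contains exactly $2r$ items of each block and $B\subseteq D$. It reads the digits of epoch $r$ from $A$. For each occurrence in its batch, $B$ *claims* that the variable is true if the matching code vertex is in $B$, and false otherwise. The weight $f_p^j(A,B)$ is 1 if the following test is passed:
   - in a left individual, every claim about a variable stored in $j$ agrees with the digit read;
   - in a right individual, for each occurrence in the batch selected by a clause stored in $j$, the claim makes that literal true.

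All other vertices have no parents, with weight 1. If $J$ is odd, the remaining individual allows any $B\subseteq D$ at checkers, with weight 1, and no other edges. All unlisted choices have weight 0.

Call edges from $D$ to checkers *code edges*. Let $\mathbf A=(A_p^j)$ collect all other parents, and let $|\mathbf A|$ be their total number.

**Lemma 4.** *Let $L=2Hnt(t+1)$. If all individual graphs are acyclic, the product of the weights is either $z^L$ or at most $z^{L+1}$. The value $z^L$ is attainable with the same code edges in every individual if and only if the formula is satisfiable.*

*Proof.* Assume that the product is positive. Fix a left or right individual and one of its blocks, and let $S_r$ be the set of items of level at most $r$. If a checker of epoch $r$ had a parent of level $\ell>r$, there would be a cycle

$$
\text{checker}\to\mu_r\to\dots\to\mu_{\ell-1}\to\text{item}\to\text{checker}.
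$$

So each checker of epoch $r$ reads a subset of $S_r$. Every epoch has a checker, and hence $|S_r|\ge2r$.

The items of the block have total weight $z^{\sum_r|S_r|}$. This is at most $z^{t(t+1)}$, with equality exactly when $|S_r|=2r$ for all $r$. This proves the first assertion.

In the case of equality, all checkers of epoch $r$ read $S_r$ itself, so each location holds a well-defined digit. If the code edges are also common, the tests show that each clause selects a literal that is true under the stored assignment.

Conversely, store a satisfying assignment and a true literal for each clause, using the chains constructed above, and make all claims truthfully. The product is $z^L$. Each graph is acyclic: list the vertices without parents first, and then, for $r=1,\dots,t$, the items of level $r$, the checkers of epoch $r$ and $\mu_r$, followed by the remaining items. $\square$

For $x\ge0$, with $0^0=1$, define the scores of checkers by

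$$
s_p^j(A\cup B)=\rho^{-|A|}\sum_{B'\subseteq D}x^{|B\triangle B'|}f_p^j(A,B'),
$$

and those of other vertices by $s_p^j(A)=\rho^{-|A|}f_p^j(A)$. For the values of $x$ used below, these tables can be written in time $2^{O(P)}$.

*Proof of Theorem 3(i).* Take $x=0$. Then $W$ is the product of the weights multiplied by $\rho^{\,d}$, where $d=\sum_j\|G^j-G\|-|\mathbf A|$.

In a configuration of positive weight, each noncode edge of an individual graph touches an item or marker of one side. It thus occurs in $n_e\le J/2$ individuals, and contributes at least $n_e$ to $\sum_j\|G^j-G\|$. It follows that $d\ge0$, and that $d=0$ forces the code edges to be common. Conversely, $d=0$ when they are common and $G$ consists of exactly these edges.

By Lemma 4, the MAP weight equals $z^L$ if and only if the formula is satisfiable. $\square$

*Proof of Theorem 3(ii).* The total weight $Z_x$ is a polynomial in $x$ of degree at most $JKQ$. It is positive for $x>0$, because each individual can store arbitrary digits and choose claims that pass its own tests.

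For a positive integer $x$, the solver determines $Z_x$ as follows. Go through all possible edges of all individual networks. For each, obtain its inclusion probability and fix its status to one having positive probability, by setting the conflicting scores to zero. The product of the probabilities of the chosen statuses is $Z_{\rm final}/Z_x$. In $Z_{\rm final}$ all individual networks are fixed, so it is a sum over the single DAG $G$. It can be computed in time $2^{O(P)}$ as in Section 4.1.

Do this for $x=1,\dots,JKQ+1$, and interpolate to obtain $Z_{-\rho}$. Working one code vertex at a time gives, for $B',B''\subseteq D$,

$$
\sum_{B\subseteq D}\rho^{|B''\triangle B|}(-\rho)^{|B\triangle B'|}=(1-\rho^2)^K\,\mathbf 1_{B'=B''}.
$$

Code vertices have no parents in individual networks, so the sets $B$ do not affect acyclicity. We can therefore sum over them at every checker and in every individual, with $B''$ the checker's code parents in $G$. This gives

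$$
\frac{Z_{-\rho}}{(1-\rho^2)^{JKQ}}=\sum_{G\in\mathcal G}\ \sum_{\mathbf A\text{ acyclic}}\rho^{\,d}\prod_{j,p}f_p^j,
$$

where both $d$ and the weights are evaluated with every individual using the code edges of $G$.

All terms are nonnegative, there are at most $2^{(J+1)P^2}$ of them, and $d\ge0$ in each nonzero term. If the formula is satisfiable, one term equals $z^L$. Otherwise, Lemma 4 bounds the sum by $2^{(J+1)P^2}z^{L+1}=z^L/2$. Hence $Z_{-\rho}$ decides satisfiability. $\square$
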